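\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{center}
{\bf A SHORT PROOF OF THE QUADRATIC INTERPOLATION INEQUALITY FOR
FUNCTIONALS WITH A $(\delta,L)$-LIPSCHITZ SUBGRADIENT, WITH AN
APPLICATION TO MIRROR DESCENT}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\section{Introduction}

The analysis of a first-order method usually begins with a bound on the
error of the linear model of the objective. When the gradient of $f$ is
$L$-Lipschitz on a convex set $Q$, the standard bound
(\cite{Nesterov}, Lemma 1.2.3) is
\begin{equation}\label{smooth}
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\leqslant\frac L2\|y-x\|^2
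\quad\forall x,y\in Q.
\end{equation}

For non-smooth problems one adds a term linear in $\|y-x\|$. Lan
\cite{Lan} works with such a bound for sums of a smooth and a Lipschitz
convex functional. Juditsky, Nemirovski and Tauvel \cite{JNT} assume the
corresponding condition $\|F(x)-F(y)\|_*\leqslant L\|x-y\|+M$ on an
operator. Stonyakin \cite{St18} introduced a class $C^{1,1}_{L,\delta}(Q)$
of quasiconvex functionals whose gradient may jump, by at most $\delta$ in
total along any segment, and is $L$-Lipschitz between the jumps. His main
result (\cite{St18}, Theorem 1) states that for $f$ in this class and
$x,y\in Q$,
\begin{equation}\label{main}
|f(y)-f(x)-\langle g,y-x\rangle|\leqslant\frac L2\|y-x\|^2+\delta\|y-x\|
\end{equation}
for some Clarke subgradient $g$ of $f$ at $x$. Adaptive methods based on
inequalities of this form were later developed in \cite{St19}.

The only earlier proof of this theorem known to us is the one in
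\cite{St18}. It appeals to quasiconvexity for one-sided derivatives along
the segment, expresses them through Clarke subdifferentials, and writes
$f(y)-f(x)$ as a Lebesgue integral. It then replaces the subgradients in
the integrand by an auxiliary Lipschitz field, whose construction is left
implicit.

The proof given here (Theorem \ref{th1}) needs none of these steps. The
observation behind it is that only finitely many jumps precede any
interior point of the segment. A finite triangle inequality therefore
compares the gradient at that point with $g$, and the ordinary mean value
theorem does the rest. The idea of bounding each jump by the diameter of a
subdifferential is Stonyakin's, and the passage from a bound on gradients
to a bound on values is classical, as in \eqref{smooth}. The argument also
gives a little more than the original statement: quasiconvexity is
unnecessary, and at a point of non-differentiability \emph{every} Clarke
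subgradient satisfies \eqref{main}. Section 3 records a consequence for
mirror descent.

In what follows, $E$ is a finite-dimensional space with norm $\|\cdot\|$,
the dual norm is $\|\cdot\|_*$, and $Q\subset E$ is closed and convex.
Given $x,y\in Q$, we write $y_t=x+t(y-x)$.

\section{On the interpolation inequality for functionals with a Lipschitz
subgradient}

Let $f$ be locally Lipschitz near each point of $Q$. Its Clarke
subdifferential is
$$
\partial_{Cl}f(z)=\Big\{p\in E^*:\ \langle p,h\rangle\leqslant
\limsup_{z'\to z,\ \alpha\downarrow0}
\frac{f(z'+\alpha h)-f(z')}{\alpha}\quad\forall h\in E\Big\}.
$$
This set is non-empty and compact, and it contains $\nabla f(z)$ whenever
the gradient exists (\cite{Clarke}, Propositions 2.1.2 and 2.2.2). In the
remarks we also use that the map $\partial_{Cl}f$ is locally bounded and
has a closed graph (\cite{Clarke}, Propositions 2.1.2 and 2.1.5).

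Suppose that $f$ is differentiable at every point of $Q$ outside an
exceptional set $Q_0\subset Q$, and put
$$
G(z)=\begin{cases}
\{\nabla f(z)\}, & z\in Q\setminus Q_0,\\
\partial_{Cl}f(z), & z\in Q_0.
\end{cases}
$$
Thus $\varnothing\ne G(z)\subset\partial_{Cl}f(z)$. Diameters are measured
in the dual norm.

\begin{definition}[\cite{St18}, Definition 1]\label{def}
Let $L,\delta\geqslant0$. The functional $f$ has a
\emph{$(\delta,L)$-Lipschitz subgradient}, written
$f\in C^{1,1}_{L,\delta}(Q)$, if for all distinct $x,y\in Q$:
\begin{itemize}
\item[(i)] the values $t\in[0,1]$ with $y_t\in Q_0$ form a sequence
$t_1<t_2<\dots$ that is finite (possibly empty) or tends to $1$;
\item[(ii)] $\sum_k\diam G(y_{t_k})\leqslant\delta$;
\item[(iii)] if $y_t\notin Q_0$ for all $t\in(0,1)$, then
$\|b-a\|_*\leqslant L\|y-x\|$ for some $a\in G(x)$ and $b\in G(y)$.
\end{itemize}
\end{definition}

In \cite{St18}, $f$ is also required to be quasiconvex, and (ii) is written
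as an equality; we need neither restriction. In (iii), the subgradient at a
point outside $Q_0$ is understood to be the gradient. This is how the
condition is used in \cite{St18}, and Remark \ref{reading} shows that the
convention cannot be dropped.

\begin{example}\label{ex}
Take $Q=[0,1]$, $c\in(0,1)$ and
$f(u)=\frac L2u^2+\delta\max\{u-c,0\}$. Here $Q_0=\{c\}$ and
$G(c)=[Lc,Lc+\delta]$, and one-sided derivatives serve as $a,b$ in (iii).
So $f\in C^{1,1}_{L,\delta}(Q)$. Since
$f(1)-f(0)-f'(0)=\frac L2+\delta(1-c)$ and $c$ can be arbitrarily small,
neither coefficient in \eqref{main} can be lowered.
\end{example}

\begin{theorem}\label{th1}
Let $f\in C^{1,1}_{L,\delta}(Q)$. Then \eqref{main} holds for all
$x,y\in Q$ and every $g\in G(x)$. In particular, it holds for some
$g\in\partial_{Cl}f(x)$ that does not depend on $y$.
\end{theorem}

\begin{proof}
We may assume $r=\|y-x\|>0$. Take $t\in(0,1)$ with $y_t\notin Q_0$. Since
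$t<1$, by (i) the points of $Q_0$ cut the segment $[x,y_t]$ into finitely
many pieces, with successive endpoints $x=z_0,z_1,\dots,z_m=y_t$. For
$0\leqslant j<m$, condition (iii) gives $a_j\in G(z_j)$ and
$b_{j+1}\in G(z_{j+1})$ with
$\|b_{j+1}-a_j\|_*\leqslant L\|z_{j+1}-z_j\|$. Put $b_0=g$, and note that
$b_m=\nabla f(y_t)$. The pieces have total length $tr$, and $a_j,b_j$ both
lie in $G(z_j)$, so by (ii)
$$
\|\nabla f(y_t)-g\|_*\leqslant
\sum_{j=0}^{m-1}\|b_{j+1}-a_j\|_*+\sum_{j=0}^{m-1}\|a_j-b_j\|_*
\leqslant Ltr+\delta.
$$
Hence, at every such $t$, the continuous functions
$$
\psi_\pm(t)=\frac L2t^2r^2+\delta tr
\pm\big(f(y_t)-f(x)-t\langle g,y-x\rangle\big)
$$
satisfy
$\psi_\pm'(t)=(Ltr+\delta)r\pm\langle\nabla f(y_t)-g,y-x\rangle\geqslant0$.
For $0<\tau<1$ this covers all but finitely many points of $[0,\tau]$, so
$\psi_\pm(\tau)\geqslant\psi_\pm(0)=0$ by the mean value theorem. Letting
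$\tau\to1$ gives $\psi_\pm(1)\geqslant0$, which is \eqref{main}.
\end{proof}

Since $g$ is now ours to choose, the largest norm of a subgradient in
(\cite{St18}, Corollary 1) can be replaced by
$\mu(x)=\min_{g\in G(x)}\|g\|_*$.

\begin{corollary}\label{cor1}
For $f\in C^{1,1}_{L,\delta}(Q)$ and $x,y\in Q$,
$$
f(y)\leqslant f(x)+(\mu(x)+\delta)\|y-x\|+\frac L2\|y-x\|^2.
$$
\end{corollary}

We end the section with two remarks on the hypotheses. The proof above does
not depend on them.

\begin{remark}
Condition (i) is not symmetric in $x$ and $y$. In (\cite{St18}, Example 1)
the exceptional points accumulate at $1$, so (i) fails for segments that
start there. To include this case, weaken (i) to the requirement that
$\{t:y_t\in Q_0\}$ has no accumulation point in $(0,1)$. For $s\in(0,1)$
with $y_s\notin Q_0$, the proof applies unchanged to the pair $y_s,y$ and
the vector $\nabla f(y_s)$. Let $s\downarrow0$ along a sequence on which
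these bounded vectors converge. Their limit $g$ lies in
$\partial_{Cl}f(x)$ and satisfies \eqref{main}. So the conclusion of
(\cite{St18}, Theorem 1) holds in this case too.
\end{remark}

\begin{remark}\label{reading}
Our reading of (iii) asks for no more than the proof in \cite{St18} uses,
namely that $\nabla f$ is $L$-Lipschitz on segments that miss $Q_0$
(formula (19) of the arXiv text). Indeed, that property implies (iii): at
an endpoint lying in $Q_0$, take a limit point of the gradients along the
segment.

For convex $f$ we have $G=\partial_{Cl}f$, and no convention is needed. In
general, $\partial_{Cl}f(z)$ can be larger than $\{\nabla f(z)\}$, and
admitting the extra vectors in (iii) would make even the original statement
false. To see this, take Pompeiu's function \cite{Pompeiu}: a strictly
increasing differentiable function $f$ on an interval, whose derivative is
bounded and vanishes on a dense set. It is Lipschitz and quasiconvex. Let
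$Q$ be a non-degenerate closed interval in the interior of its domain, and
let $Q_0=\varnothing$. By closedness of the graph,
$0\in\partial_{Cl}f(z)$ for all $z\in Q$. The relaxed definition would
therefore hold with $\delta=0$ and every $L>0$. By Baire's theorem $f'$, a
pointwise limit of continuous functions, is continuous at some interior
point $x$ of $Q$. There $f'(x)=0$, and the mean value theorem gives
$\partial_{Cl}f(x)=\{0\}$. For $y\ne x$, inequality \eqref{main} would read
$0<|f(y)-f(x)|\leqslant\frac L2|y-x|^2$, which fails for small $L$.
\end{remark}

\section{An example of application: the accuracy of adaptive mirror descent
for a quasiconvex objective}

Consider the minimization of $f$ over $Q$ under convex Lipschitz inequality
constraints, and let $x_*$ be a solution. The adaptive mirror descent
schemes of (\cite{BDGST}, Section 3.3) and (\cite{St18}, Section 3) are
analysed in two stages. The first shows that $O(\varepsilon^{-2})$ steps
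produce an iterate $x$ that violates the constraints by at most
$\varepsilon$ and satisfies
\begin{equation}\label{cert}
\langle p,x-x_*\rangle<\varepsilon\|p\|_*
\quad\text{for some }p\in\partial_{Cl}f(x).
\end{equation}
The second converts \eqref{cert} into a bound on $f(x)-f(x_*)$. Only this
stage involves the interpolation inequality, and we carry it out for an
objective defined on all of $E$. The argument combines Nesterov's
comparison with a point near $x_*$ (\cite{Nesterov}, Lemma 3.2.1) and a
known property of subgradients of quasiconvex functionals
(see \cite{Aussel}), which we verify along the way.

\begin{corollary}\label{cor2}
Let $f\in C^{1,1}_{L,\delta}(E)$ be quasiconvex, and let \eqref{cert} hold
with $\varepsilon>0$. Then
$$
f(x)-f(x_*)\leqslant(\mu(x_*)+\delta)\varepsilon+\frac{L\varepsilon^2}2.
$$
\end{corollary}

\begin{proof}
Choose a unit vector $e$ with $\langle p,e\rangle=\|p\|_*$, and put
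$z=x_*+\varepsilon e$ and $h=z-x$. By \eqref{cert},
$\langle p,h\rangle>0$. Suppose that $f(z)<f(x)$. Then $f(x'+h)<f(x')$ for
all $x'$ near $x$, and quasiconvexity gives
$f(x'+\alpha h)\leqslant f(x')$ for $\alpha\in[0,1]$. By the definition of
$\partial_{Cl}f(x)$ this forces $\langle p,h\rangle\leqslant0$, a
contradiction. Hence $f(x)\leqslant f(z)$, and it remains to apply
Corollary \ref{cor1} to the pair $x_*,z$.
\end{proof}

For such objectives we thus recover the estimate of
(\cite{St18}, Corollary 2), with the shortest vector of $G(x_*)$ as the
subgradient at the solution. Quasiconvexity enters only at this last step.
The interpolation inequality itself follows from conditions (i)--(iii)
alone.

\end{document}
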